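\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Kt}{\tilde{K}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_{\cS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\Msum}{\cM_{\mathrm{sum}}}
\newcommand{\Msub}{\cM_{\mathrm{sub}}}
\newcommand{\Mwt}{\cM_{\mathrm{wt}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}

\title{The Tight Sample Complexity of Optimal Kernel Sum Classifiers}
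\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the sample complexity of the support vector machine on a sum of $m$ kernels, on a data-dependent subset of them, and on a data-dependent weighted sum.
We first replace the rate $m^{-0.58}$ in Meyer and Honorio's bound for kernel sums by the sharp rate $1/m$.
We then show that the statistical benefit of optimality survives when the kernel weights are learned.
For target error $\eps$ and squared radius-to-margin ratio $\Gamma$, our guarantee beats every bound that covers all large-margin classifiers as long as $m$ is small compared to $\Gamma\ln(1/\eps)$.
Matching lower bounds hold for every $m$.
\end{abstract}

\section{Introduction}

A kernel classifier is only as good as its kernel.
A standard remedy is to start from $m$ base kernels, combine them, and train a Support Vector Machine (SVM) on the combination \cite{lanckriet}.
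The combination is usually chosen on the same data that trains the SVM.
This paper asks how many samples that choice costs.

Most known answers hold for every classifier of large margin.
Suppose the features have norm at most $R$ and the classifier has norm at most $B$, and write $\Gamma=B^2R^2$.
With $n$ samples, the generalization gap for convex combinations of kernels is $\tilde O(\sqrt{(\Gamma+m)/n})$ \cite{srebro} and also $O(\sqrt{\Gamma\ln(m)/n})$ \cite{cortes}.
Faster rates are known under spectral assumptions \cite{kloft}.
On separable data, a bound that covers all large-margin classifiers must contain a term of order $\Gamma\ln(n)/n$ once $n\ge\Gamma^{1.001}$, even for one kernel \cite{gkl}.
Tight bounds of this uniform kind are known for halfspaces and for voting classifiers \cite{ls-half,ls-vote}.

Meyer and Honorio \cite{mh} proposed to study only the classifiers that solve the SVM problem.
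Their main theorem says that if every base SVM has squared norm at most $B^2$, then the SVM for the sum has squared norm at most $3m^{-0.58}B^2$.
The resulting sample sizes are $O(\Gamma m^{0.416}/\eps^2)$ for the sum and $O(\Gamma m^{0.416}\ln(m)/\eps^2)$ for a learned subset.
They left lower bounds open.
Recently, Hanneke and Kontorovich \cite{hk} proved that the exact SVM for one \emph{fixed} kernel has error $O((\Gamma+\ln(1/\delta))/n)$ with probability $1-\delta$.
So optimality does remove the logarithm.
A union bound extends their theorem to finitely many kernels, but not to a continuum of weights.
Rounding the weights turns an exact SVM into an approximate one, which their theorem does not cover.

\textbf{Contributions.~}
We begin with two deterministic results.
\begin{itemize}
\item
The SVM for the sum has squared norm at most $B^2/m$, and this is sharp (Theorem~\ref{thm:sum}).
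The proof is elementary.
It removes the factor $m^{0.208}$ from both Rademacher bounds of \cite{mh}.
\item
We count the sets of held-out points that a \emph{nearly} optimal classifier can misclassify (Theorem~\ref{thm:near}).
From this we obtain a count for the exact SVMs of all weighted sums at once (Theorem~\ref{thm:many}).
This is the technical core of the paper.
\end{itemize}
These lead to our main result, Theorem~\ref{thm:main}.
Let $L=\ln(1/\eps)$.
Under the assumptions of \cite{mh}, the sample complexity is
\[
\Theta\left(\frac{\Gamma+\Psi+\ln(1/\delta)}{\eps}\right),
\]
where the price $\Psi$ of choosing the kernel is given in Table~\ref{tab:psi}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $m\le L$ & $L\le m\le\Gamma L$ & $m\ge\Gamma L$\\
\midrule
Kernel sums & $0$ & $0$ & $0$\\[2pt]
Kernel subsets & $m$ & $m$ & $\Gamma L\ln\frac{em}{\Gamma L}$\\[4pt]
Weighted sums & $m\ln(e\Gamma)$ & $m\ln\frac{e\Gamma L}{m}$ & $\Gamma L\ln\frac{em}{\Gamma L}$\\
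\bottomrule
\end{tabular}
\caption{Definition of $\Psi$.}
\label{tab:psi}
\end{table}

\begin{itemize}
\item
\textbf{Weighted Sums:~}However the weights are chosen, the SVM has error $O((\Gamma+m\ln(e\Gamma)+\ln(1/\delta))/n)$, with no $\ln n$.
More generally, $\Gamma+\Psi=o(\Gamma L)$ whenever $L\to\infty$ and $m=o(\Gamma L)$.
No bound for all large-margin classifiers can achieve this.
\item
\textbf{Lower Bounds:~}Every entry of the table is needed, even if the chosen weights must maximize the margin (with ties broken in the worst way).
For example, when $m=\Gamma\ge L$, learning weights costs a factor of order $\ln\ln(1/\eps)$ more than learning a subset.
\end{itemize}
Some of the upper bounds need only known techniques.
The entries $0$ and $m$ follow from Theorem~\ref{thm:sum} and \cite{hk}.
The upper bound $\Gamma L\ln(em/(\Gamma L))$ uses the sampling argument of \cite{sfbl} and does not need optimality.
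The new work lies in the first two entries for weighted sums and in the lower bounds.

\section{Preliminaries}

The sample $\cS=((x_1,y_1),\ldots,(x_n,y_n))$ is drawn i.i.d.\ from a distribution $\cD$ on $\cX\times\{-1,1\}$.
As in \cite{mh,hk}, the error of $f$ is $\err(f)=\Pr_{\cD}[yf(x)\le0]$.
We write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$.
The notation $O,\Omega,\Theta$ hides only universal constants.

The base kernels $k_1,\ldots,k_m$ are measurable, have Hilbert space feature maps $\phi_t$, and satisfy $k_t(x,x)\le R^2$.
For nonnegative weights $\mu$, the kernel $k_\mu=\sum_t\mu_tk_t$ has feature map $\phi_\mu=(\sqrt{\mu_t}\phi_t)_{t\in[m]}$.
The plain sum is $k_\Sigma=\sum_tk_t$.
The labeled matrix of a kernel $k$ is $\Kt=(y_iy_jk(x_i,x_j))_{i,j}$.

\subsection{Separable SVM}

\begin{definition}[Kernel SVM]
For a kernel $k$ with feature map $\phi$, put $z_i=y_i\phi(x_i)$.
The SVM solution is the vector $w$ of least norm with $\ip{w}{z_i}\ge1$ for all $i$.
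Its classifier is $x\mapsto\ip{w}{\phi(x)}$.
We set $B(k)=\norm w$, and $B(k)=\infty$ if the constraints are infeasible.
\end{definition}

The Karush-Kuhn-Tucker (KKT) conditions give a dual solution $\alpha\ge0$ with
\begin{equation}\label{eq:kkt}
w=\sum_i\alpha_iz_i,\qquad \norm w^2=\sum_i\alpha_i=\alpha^\intercal\Kt\alpha .
\end{equation}
We abbreviate $B(k_t),B(k_\mu),B(k_\Sigma)$ to $B_t,B_\mu,B_\Sigma$.
Thus $B_\Sigma^2=\alpha_\Sigma^\intercal\Kt_\Sigma\alpha_\Sigma$ is the quantity bounded in \cite{mh}.

Let $f_\mu$ be the SVM classifier for $k_\mu$.
Multiplying a kernel by $c>0$ divides $B(k)^2$ by $c$ and leaves the classifier unchanged.
Our three settings therefore correspond to three sets of probability vectors on $[m]$.
The set $\Msum$ contains only the uniform vector, $\Msub$ contains the uniform vectors on nonempty subsets, and $\Mwt$ is the whole simplex.

\subsection{Non-separable SVM}

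\begin{definition}[Kernel SVM with $\ell_2$ Slack]
For $C>0$, the slack SVM solution is the minimizer in
\[
V_C(k)=\min_w\ \norm w^2+C\sum_{i=1}^n(1-\ip{w}{z_i})_+^2 .
\]
\end{definition}

\subsection{Rademacher Complexity and Sample Complexity}

Let $\Rad(\cF)=\E_\sigma\sup_{f\in\cF}\frac1n\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs.
We use two known bounds.

\begin{theorem}[\cite{bm,cortes}]\label{thm:known}
If $\norm{\phi(x)}\le R$ for all $x$, the class $\{\ip{w}{\phi(\cdot)}:\norm w\le B\}$ has $\Rad\le BR/\sqrt n$.
If $m\ge2$, the class $\{\ip{w}{\phi_\mu(\cdot)}:\norm w\le B,\ \mu\in\Mwt\}$ has $\Rad\le BR\sqrt{\frac{23}{22}e\lceil\ln m\rceil/n}$.
\end{theorem}

The next definition encodes the assumptions of \cite{mh}.

\begin{definition}[Sample Complexity]
A \emph{$\Gamma$-instance} consists of a distribution and $m$ kernels such that, for some $B,R$ with $B^2R^2\le\Gamma$, each base kernel has $k_t(x,x)\le R^2$ everywhere and $B_t\le B$ almost surely at every sample size.
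For a set of weights $\cM$, let $n(\cM)$ be the least $n_0$ such that, for every $\Gamma$-instance and every $n\ge n_0$,
\[
\Pr_{\cS\sim\cD^n}\big[\exists\mu\in\cM:\ \err(f_\mu)>\eps\big]\le\delta .
\]
\end{definition}

The quantifier over $\mu$ lies inside the probability, so the guarantee covers every rule for choosing $\mu$ from the data.

\section{SVM Bounds for Sums of Kernels}

We start with the sharp form of the main theorem of \cite{mh}.
In geometric terms, the squared margin is a concave function of the kernel.
Convexity of this kind has been used in kernel learning since \cite{lanckriet}, and we regard the underlying fact as folklore.

\begin{theorem}\label{thm:sum}
For every dataset and all nonnegative weights, $B_\mu^{-2}\ge\sum_t\mu_tB_t^{-2}$, where $1/\infty=0$.
In particular,
\[
B_\Sigma^2\ \le\ \Big(\sum_{t=1}^mB_t^{-2}\Big)^{-1}\ \le\ \frac1{m^2}\sum_{t=1}^mB_t^2\ \le\ \frac1m\max_tB_t^2 .
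\]
For any prescribed positive values $B_1,\ldots,B_m$, the first inequality can be an equality.
\end{theorem}

\begin{proof}
Let $H=\sum_t\mu_tB_t^{-2}$, which we may assume is positive.
Let $w_t$ be the SVM solution for $k_t$.
Define $w$ to have $t$-th block $\sqrt{\mu_t}\,w_t/(HB_t^2)$, or $0$ if $B_t=\infty$.
Then $y_i\ip{w}{\phi_\mu(x_i)}\ge\sum_t\mu_t/(HB_t^2)=1$ and $\norm w^2=1/H$.
This proves the first claim.
The display follows by taking $\mu=(1,\ldots,1)$ and comparing harmonic and arithmetic means.
For equality, take a kernel with $B(k)=1$ and let $k_t=k/B_t^2$.
\end{proof}

A norm bound alone cannot remove the logarithm from the error.
Following \cite{hk}, we also count the sets of points that are misclassified after being deleted from the training data.
For the rest of this section, fix $\Gamma\ge1$ and integers $N,q$ with $1\le q\le N/2$, and put
\[
\lambda=\ln(N/q).
\]
We first treat one kernel, allowing an optimization gap $\kappa\ge0$.

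\begin{definition}[Deletion Set]
Let $z_1,\ldots,z_N$ lie in the unit ball of a Hilbert space.
For $D\subseteq[N]$, let $\opt(D)=\min\{\norm w^2:\ip{w}{z_i}\ge1\ \forall i\notin D\}$.
We call $D$ a \emph{$(\Gamma,\kappa)$-deletion set} if $|D|=q$ and some $u$ satisfies
\[
\ip{u}{z_i}\ge1\quad(i\notin D),\qquad
\ip{u}{z_i}\le0\quad(i\in D),\qquad
\norm u^2\le\min\{\Gamma,\ \opt(D)+\kappa\}.
\]
\end{definition}

\begin{theorem}\label{thm:near}
There are at most $\exp(9\Gamma+\floor{4\kappa}\lambda+3q)$ many $(\Gamma,\kappa)$-deletion sets.
\end{theorem}

For $\kappa=0$ this is Theorem~2.2 of \cite{hk}, with slightly worse constants.
The new point is that the logarithm $\lambda$ multiplies only the gap.
The proof, in Appendix~\ref{app:near}, replaces a nearly optimal classifier by the exact solution of a problem with at most $4\kappa$ extra constraints.

We now turn to $m$ kernels.
Take $N$ labeled points, rescale so that $R=1$, and put $z_{t,i}=y_i\phi_t(x_i)$ and $z_i^\mu=(\sqrt{\mu_t}z_{t,i})_t$.
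Let $Z(\cM)$ be the number of sets that are $(\Gamma,0)$-deletion sets of $z_1^\mu,\ldots,z_N^\mu$ for at least one $\mu\in\cM$.

\begin{theorem}\label{thm:many}
For every $\eta\in(0,\frac1{10}]$,
\begin{equation}\label{eq:few}
\ln Z(\Mwt)\le36\Gamma+m\ln(9/\eta^4)+\floor{97\eta\Gamma}\lambda+6q .
\end{equation}
Also, with $s=\lceil64\Gamma\lambda\rceil$,
\begin{equation}\label{eq:lots}
\ln Z(\Mwt)\le\ln\binom{m+s}{s}+25\Gamma\lambda+5q .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:many}.
The idea behind \eqref{eq:few} is that changing each weight by a factor of at most $1+\eta$ creates a gap of only $O(\eta\Gamma)$, so Theorem~\ref{thm:near} applies after rounding.
Very small weights are the obstacle.
They span too many scales to be rounded cheaply, and yet they can affect the margin.
We replace all kernels of small weight by a single rank-one kernel that has a short description.

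\section{Rademacher and Sample Complexity Bounds}

We first revisit the two classes of \cite{mh}.
The class $\cF_\Sigma$ contains the classifiers $f_\mu$ with $\mu\in\Msum$, trained on any dataset on which every $B_t\le B$.
The class $\cF_\cP$ is defined in the same way from $\Msub$.

\begin{theorem}\label{thm:rad}
For $m\ge2$,
\[
\Rad(\cF_\Sigma)\le\frac{BR}{\sqrt n},\qquad
\Rad(\cF_\cP)\le BR\sqrt{\frac{23e\lceil\ln m\rceil}{22n}} .
\]
If $BR\ge1$, the first bound can be attained.
If also $\floor{\log_2m}$ divides $n$, the second can be attained up to a constant factor.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sum} gives $B_\mu\le B$ on the whole simplex, and $k_\mu(x,x)\le R^2$.
Both bounds now follow from Theorem~\ref{thm:known}.

Let every $k_t$ be the linear kernel on the ball of radius $R$ in $\mathbb R^n$.
Any $w$ of norm $B$ is the SVM solution for copies of the positive point $w/B^2$.
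Hence the first bound is attained on $n$ orthogonal points of norm $R$.

For the second, let $r=\floor{\log_2m}$ and take points $p_0,\ldots,p_r$.
For each $a\in\{-1,1\}^r$, use the scalar feature $\phi_a(p_0)=1/B$, $\phi_a(p_j)=Ra_j$, repeating kernels to reach $m$.
The SVM for $\phi_a$ trained on copies of $(p_0,1)$ has value $BRa_j$ at $p_j$.
If $\cS$ contains $n/r$ copies of each of $p_1,\ldots,p_r$, Khintchine's inequality gives $\Rad(\cF_\cP)=\Omega(BR\sqrt{r/n})$.
\end{proof}

So the Rademacher analysis of these classes can go no further, and it only gives errors of order $1/\sqrt n$.
Counting deletion sets gives the following stronger guarantee.

\begin{theorem}\label{thm:upper}
There is a universal constant $c$ with the following property.
Let $\Gamma\ge1$, $\eps\in(0,1/e]$ and $\delta\in(0,1)$.
Let $\cM$ be $\Msum$, $\Msub$ or $\Mwt$, and take $\Psi$ from the corresponding row of Table~\ref{tab:psi}.
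For any distribution, if
\[
n\ge c\,\frac{\Gamma+\Psi+\ln(1/\delta)}{\eps},
\]
then with probability at least $1-\delta$, every $\mu\in\cM$ with $R^2B_\mu^2\le\Gamma$ has $\err(f_\mu)\le\eps$.
\end{theorem}

This theorem does not require any base kernel to separate the data by itself.

\begin{proof}
Rescale so that $R=1$.
Let $q=\floor{e^{-7}\eps n}$ and $N=n+q$.
For large $c$ we have $q\ge e^{-7}\eps n/2\ge1$.
Hence $2\le N/q\le e^8/\eps$ and $\lambda\le9L$.

We claim that $Z(\cM)\le e^{A+6q}$ on any $N$ points, with $A=O(\Gamma+\Psi)$.
\begin{itemize}
\item For finite $\cM$, Theorem~\ref{thm:near} gives $A=9\Gamma+\ln|\cM|$.
This covers $\Msum$, and it covers $\Msub$ when $m\le\Gamma L$.
\item For $\Mwt$, taking $\eta=1/(100\Gamma)$ in \eqref{eq:few} makes the floor vanish.
This gives $A=O(\Gamma+m\ln(e\Gamma))$ for every $m$, and covers $m\le L$.
\item For $\Mwt$ and $L\le m\le\Gamma L$, take $\eta=m/(10\Gamma L)$ in \eqref{eq:few}.
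Then $\eta\Gamma\lambda\le m$, so $A=O(\Gamma+m\ln(e\Gamma L/m))$.
\item For $m\ge\Gamma L$, use \eqref{eq:lots}, which also applies to $\Msub\subseteq\Mwt$.
We have $\ln\binom{m+s}s\le s\ln(e(1+m/s))$.
The right side increases with $s$, and $s\le577\Gamma L$.
So $A=O(\Gamma L\ln(em/(\Gamma L)))$.
\end{itemize}

We finish with the moment argument of \cite{hk}.
Extend $\cS$ by $q$ independent draws from $\cD$.
Let $\mathcal E$ be the event that $\{n+1,\ldots,N\}$ is one of the sets counted by $Z(\cM)$.
This is a semialgebraic condition on the labeled kernel matrices, so $\mathcal E$ is measurable.
By exchangeability, $\Pr[\mathcal E]\le e^{A+6q}/\binom Nq$.

If some $\mu\in\cM$ has $B_\mu^2\le\Gamma$ and $\err(f_\mu)>\eps$, then $\Pr[\mathcal E\mid\cS]>\eps^q$.
By Markov's inequality, the latter event has probability at most
\[
\frac{e^{A+6q}}{\eps^q\binom Nq}\le e^{A+6q}\Big(\frac q{\eps N}\Big)^q\le e^{A-q}.
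\]
This is at most $\delta$ when $c$ is large enough.
\end{proof}

Our main theorem states that none of these sample sizes can be improved.

\begin{theorem}\label{thm:main}
There is a universal constant $\Gamma_0$ such that, for all $m\ge1$, $\Gamma\ge\Gamma_0$, $\eps\in(0,e^{-12}]$ and $\delta\in(0,\frac12]$, and for each $\cM\in\{\Msum,\Msub,\Mwt\}$,
\[
n(\cM)=\Theta\left(\frac{\Gamma+\Psi+\ln(1/\delta)}{\eps}\right),
\]
with $\Psi$ as in Table~\ref{tab:psi}.
The same holds if the definition of $n(\cM)$ ranges only over the minimizers of $B_\mu$ in $\cM$.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:upper}, because Theorem~\ref{thm:sum} gives $R^2B_\mu^2\le\Gamma$ on the whole simplex.
The lower bound is proved in Appendix~\ref{app:lower}.
Like the lower bounds of \cite{gklmn,gkl}, it makes a classifier err on points that the sample missed.
Here that classifier must also be the exact SVM for some choice of weights.
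We arrange this by making one frequent point the only support vector.

\section{Bounds for Non-separable Data}

Our upper bounds extend to the slack SVM for every value of $C$.

\begin{theorem}\label{thm:slack}
For every $C>0$ and $\mu\in\Mwt$,
\[
\frac1{V_C(k_\mu)}\ge\sum_t\frac{\mu_t}{V_C(k_t)},\qquad
\frac1{V_{C/m}(k_\Sigma)}\ge\sum_t\frac1{V_C(k_t)} .
\]
Moreover, Theorem~\ref{thm:upper} holds for the slack SVM classifiers, with the condition $(R^2+1/C)V_C(k_\mu)\le\Gamma$ in place of $R^2B_\mu^2\le\Gamma$.
\end{theorem}

\begin{proof}
We use the standard reduction to the separable case.
Let $\xi$ be the vector of slacks and $\mathbf e_i$ the standard basis vectors.
In the variable $(w,\sqrt C\xi)$, the slack SVM is the separable SVM for the vectors $(z_i,\mathbf e_i/\sqrt C)$.
Their Gram matrix is $\Kt+I/C$.
Since
\[
\Kt_\mu+I/C=\sum_t\mu_t(\Kt_t+I/C),\qquad \Kt_\Sigma+mI/C=\sum_t(\Kt_t+I/C),
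\]
both inequalities follow from Theorem~\ref{thm:sum}.

For the last claim, run the proof of Theorem~\ref{thm:upper} with the $N\times N$ matrices $\Kt_t+I/C$, whose diagonals are at most $R^2+1/C$.
The counting theorems apply to arbitrary vectors, and exchangeability is unaffected.
The added identity does not change the score of a held-out point, because the dual solution is supported on the training indices.
\end{proof}

The optimal value $V_C$ cannot be replaced by $\norm w^2$.
Theorem~6 of \cite{mh} asserts that, for $C=\frac12$, summing two kernels shrinks $\norm w^2$ to at most $\frac23$ of the larger base value.
This fails for a single point with $k_1(x,x)=k_2(x,x)=1$.
There $\norm w^2$ is $\frac19$ for each base kernel and $\frac18$ for their sum.
With the dual problem as printed in \cite{mh}, the values are $\frac1{25}$ and $\frac1{18}$.

\section{Conclusion}

When every base kernel separates the data with a good margin, summing them is statistically free.
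Choosing among them has the price shown in Table~\ref{tab:psi}.
Optimality of the SVM saves a growing factor when $m$ is small compared to $\Gamma\ln(1/\eps)$, and only a constant factor beyond that point.

Some questions remain.
Our lower bounds concern the worst choice of weights, or the worst tie among margin maximizers, so particular selection rules may do better.
We prove no lower bounds for the slack SVM, and our reduction does not cover $\ell_1$ slack.
Finally, our constants are large, and we have not tried to optimize them.

\appendix

\section{Proof for Nearly Optimal Classifiers (Theorem~\ref{thm:near})}
\label{app:near}

We may work in the finite-dimensional span of the $z_i$.
For every real $a\ge0$,
\begin{equation}\label{eq:subsets}
\#\{T\subseteq[N]:|T|\le a\}\le(N/q)^{\floor a}(1+q/N)^N\le e^{\floor a\lambda+q}.
\end{equation}

The next lemma adapts the entropy and variance induction of Hanneke and Kontorovich \cite[Section~3]{hk}.
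The method is theirs.
We need a version with side constraints and with threshold $\frac12$, so we give the whole argument.

For $T\subseteq D\subseteq[N]$, let $u_{D,T}$ be the vector of least norm, if one exists, with $\ip{u}{z_i}\ge1$ for $i\notin D$ and $\ip{u}{z_j}\le0$ for $j\in T$.

\begin{lemma}\label{lem:side}
Fix $T\subseteq[N]$.
Let $\cF_T$ be the family of sets $D\supseteq T$ of size $q$ such that $u_{D,T}$ exists, $\norm{u_{D,T}}^2\le\Gamma$, and $\ip{u_{D,T}}{z_i}\le\frac12$ for all $i\in D$.
Then $|\cF_T|\le e^{9\Gamma+2q}$.
\end{lemma}

\begin{proof}
Write $u_D=u_{D,T}$.
The KKT conditions give nonnegative multipliers with
\[
u_D=\sum_{i\notin D}\alpha^D_iz_i-\sum_{j\in T}\beta^D_jz_j,\qquad
\sum_{i\notin D}\alpha_i^D=\norm{u_D}^2\le\Gamma .
\]
The second identity is complementary slackness; the $\beta^D_j$ drop out because their constraints have right side $0$.
Set $\alpha_i^D=0$ for $i\in D$.
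Every $u_{D'}$ with $D'\in\cF_T$ satisfies the constraints on $T$, so
\begin{equation}\label{eq:cross}
\ip{u_D}{u_D-u_{D'}}\le\sum_i\alpha_i^D\,(1-\ip{u_{D'}}{z_i})_+ .
\end{equation}

For a nonempty $\cG\subseteq\cF_T$, let $D$ be uniform on $\cG$ and define
\[
V(\cG)=\E\norm{u_D-\E u_D}^2\in[0,\Gamma],\qquad r(\cG)=q-\Big|\bigcap_{D'\in\cG}D'\Big|\ge0 .
\]
Let $\psi(v)=9v+8v\ln(\Gamma/v)$, with $\psi(0)=0$.
On $[0,\Gamma]$ this function is concave and increasing, with $\psi'(v)=1+8\ln(\Gamma/v)$ and $\psi(\Gamma)=9\Gamma$.
It therefore suffices to prove, by induction on $|\cG|$, that
\begin{equation}\label{eq:induct}
\ln|\cG|\le\psi(V(\cG))+2r(\cG).
\end{equation}

This is clear for $|\cG|=1$.
Otherwise $V=V(\cG)>0$, because $u_D$ determines $D$.
Averaging \eqref{eq:cross} over independent uniform $D,D'\in\cG$ gives
\[
V\le\sum_i\E[\alpha_i^D]\,h_i,\qquad\text{where } h_i=\E(1-\ip{u_D}{z_i})_+ .
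\]
Hence some $i$ has $\E\alpha_i^D>0$ and $h_i\ge V/\Gamma$.
For this $i$, the probability $p=\Pr[i\in D]$ lies in $(0,1)$.
Put $g=\E[1-\ip{u_D}{z_i}\mid i\in D]$.
Then $g\ge\frac12$ and $pg=h_i\ge V/\Gamma$.

Split $\cG$ into the family $\cG_1$ of sets containing $i$ and the remainder $\cG_0$.
The mean of $\ip{u_D}{z_i}$ is $1-g$ on $\cG_1$ and at least $1$ on $\cG_0$.
Since $\norm{z_i}\le1$, the two conditional means of $u_D$ are at distance at least $g$.
By the law of total variance,
\[
pV(\cG_1)+(1-p)V(\cG_0)\le V-p(1-p)g^2 .
\]
Also $r(\cG_1)\le r(\cG)-1$ and $r(\cG_0)\le r(\cG)$.
The binary entropy satisfies $H(p)\le p\ln(e/p)$.
Using the induction hypothesis and the tangent line of $\psi$ at $V$, we get
\begin{align*}
\ln|\cG|&=H(p)+p\ln|\cG_1|+(1-p)\ln|\cG_0|\\
&\le\psi(V)+2r(\cG)+p\Big(\ln\frac1p-1-\psi'(V)(1-p)g^2\Big).
\end{align*}
If $p\ge\frac12$, the last bracket is negative.
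If $p<\frac12$, then $\ln g\le g^2/2$ and $4g^2\ge1$ give
\[
\ln\frac1p\le\ln g+\ln\frac\Gamma V\le\frac{g^2}2\Big(1+8\ln\frac\Gamma V\Big)\le\psi'(V)(1-p)g^2 ,
\]
so the bracket is again negative.
This proves \eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $D$ be a $(\Gamma,\kappa)$-deletion set with witness $u$.
For every $T\subseteq D$, the vector $u$ is feasible in the definition of $u_{D,T}$.
So $u_{D,T}$ exists, and
\[
\opt(D)\le\norm{u_{D,T}}^2\le\min\{\Gamma,\ \opt(D)+\kappa\}.
\]
Start with $T=\emptyset$.
While some $i\in D$ has $\ip{u_{D,T}}{z_i}>\frac12$, replace $T$ by $T'=T\cup\{i\}$.
The vector $u_{D,T}$ is the projection of the origin onto a convex set that contains $u_{D,T'}$.
Therefore
\[
\norm{u_{D,T'}}^2-\norm{u_{D,T}}^2\ge\norm{u_{D,T'}-u_{D,T}}^2\ge\ip{u_{D,T'}-u_{D,T}}{z_i}^2>\tfrac14 .
\]
The process thus stops with $|T|\le4\kappa$, and at that point $D\in\cF_T$.
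By \eqref{eq:subsets} and Lemma~\ref{lem:side}, there are at most $e^{\floor{4\kappa}\lambda+q}\cdot e^{9\Gamma+2q}$ possibilities for $D$.
\end{proof}

\section{Proof for Weighted Sums (Theorem~\ref{thm:many})}
\label{app:many}

Both bounds use the perceptron covering argument, as in \cite{zhang}.

\begin{lemma}\label{lem:cover}
Let $z_1,\ldots,z_N$ lie in the unit ball, and let $a,\theta>0$.
There is a set of at most $e^{\floor a\lambda+3q}$ vectors such that, for every $v$ with $\norm v^2\le a\theta^2$, some member $\hat v$ satisfies $\max_i|\ip{v-\hat v}{z_i}|\le\theta$.
\end{lemma}

\begin{proof}
Start from $\hat v=0$.
While some $i$ has $|\ip{v-\hat v}{z_i}|>\theta$, add $\pm\theta z_i$ to $\hat v$, using the sign of this inner product.
Each step lowers $\norm{v-\hat v}^2$ by more than $\theta^2$.
So the final vector is $\theta\sum_ij_iz_i$ for some $j\in\mathbb Z^N$ with $\norm j_1\le\floor a$.
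With $\zeta=q/N\le\frac12$, the number of such $j$ is at most
\[
\zeta^{-\floor a}\sum_{j\in\mathbb Z^N}\zeta^{\norm j_1}=\zeta^{-\floor a}\Big(\frac{1+\zeta}{1-\zeta}\Big)^N\le e^{\floor a\lambda+3q}.\qedhere
\]
\end{proof}

In both proofs below, $D$ is a set counted by $Z(\Mwt)$, and $\mu$ is a weight vector that witnesses this.
Let $w=(w_t)_t$ be the SVM solution for $(z_i^\mu)_{i\notin D}$, written in blocks.
Put $W=\norm w\in(0,\sqrt\Gamma]$.

\begin{proof}[Proof of \eqref{eq:few}]
We show that $D$ is a $(4\Gamma,24\eta\Gamma)$-deletion set for one of a short list of configurations of $N$ vectors.

\emph{Large weights.}
Call $t$ heavy if $\mu_t>\eta^3/m$, and light otherwise.
For heavy $t$, let $\nu_t$ be $\mu_t$ rounded up to a multiple of $\eta^4/m$, so that $\mu_t\le\nu_t\le(1+\eta)\mu_t$.
For light $t$, let $\nu_t=0$.
Then $m\nu/\eta^4$ is a nonnegative integer vector with sum at most $2m/\eta^4$.
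The number of possible $\nu$ is at most
\[
\binom{m+\floor{2m/\eta^4}}{m}\le(9/\eta^4)^m .
\]

\emph{Small weights.}
Let $w'$ be $w$ with its heavy blocks set to zero.
Let $w^\circ=w'/\norm{w'}$, or $w^\circ=0$ if $w'=0$.
Put $g_i=\ip{w^\circ}{z_i^\mu}$.
The vectors $\bar z_i=(z_{t,i}/\sqrt m)_t$ lie in the unit ball and do not depend on $D$ or $\mu$.
We have $g_i=\ip{v}{\bar z_i}$ for $v=(\sqrt{m\mu_t}\,w^\circ_t)_t$, and $\norm v^2\le\eta^3$.

Apply Lemma~\ref{lem:cover} to the $\bar z_i$ with $\theta=\eta/\sqrt\Gamma$ and $a=\eta\Gamma$.
Set $\hat g_i=\ip{\hat v}{\bar z_i}-\theta$.
Then
\[
g_i-2\theta\le\hat g_i\le g_i\quad\text{for all }i,\qquad \theta W\le\eta,
\]
and there are at most $e^{\floor{\eta\Gamma}\lambda+3q}$ possibilities for $\hat g$.

The pair $(\nu,\hat g)$ determines the configuration
\[
\hat z_i=\big((\sqrt{\nu_t}\,z_{t,i})_{t\text{ heavy}},\ \hat g_i\big),\qquad i\in[N].
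\]
Since $|\hat g_i|\le\eta^{3/2}+2\theta\le3\eta$, we have $\norm{\hat z_i}^2\le1+\eta+9\eta^2\le2$.

\emph{A feasible vector.}
Let $u_0=\big((\sqrt{\mu_t/\nu_t}\,w_t)_{t\text{ heavy}},\ \norm{w'}\big)$.
Then $\norm{u_0}\le W$, and
\[
\ip{u_0}{\hat z_i}-\ip{w}{z_i^\mu}=\norm{w'}(\hat g_i-g_i)\in[-2\eta,0].
\]
So $u=u_0/(1-2\eta)$ has score at least $1$ outside $D$ and at most $0$ on $D$.
As $\eta\le\frac1{10}$, it satisfies $\norm u^2\le(1+6\eta)W^2$.

\emph{Near optimality.}
By \eqref{eq:kkt}, the numbers $\pi_i=\alpha_i/W^2$, $i\notin D$, form a probability vector with $\sum_i\pi_iz_i^\mu=w/W^2$.
Hence $\sum_i\pi_i\hat z_i$ is within distance $2\theta$ of the vector $W^{-2}\big((\sqrt{\nu_t/\mu_t}\,w_t)_{t\text{ heavy}},\ \norm{w'}\big)$.
It follows that
\[
\Big\|\sum_i\pi_i\hat z_i\Big\|\le\frac{\sqrt{1+\eta}}W+2\theta\le\frac{1+3\eta}W .
\]
Any $u'$ with $\ip{u'}{\hat z_i}\ge1$ for all $i\notin D$ has $\ip{u'}{\sum_i\pi_i\hat z_i}\ge1$.
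Therefore $\norm{u'}^2\ge W^2/(1+3\eta)^2\ge(1-6\eta)W^2$.
So $\norm u^2$ exceeds the optimum by at most $12\eta\Gamma$.

\emph{Counting.}
The witness $\sqrt2u$ shows that $D$ is a $(4\Gamma,24\eta\Gamma)$-deletion set for the vectors $\hat z_i/\sqrt2$, which lie in the unit ball.
By Theorem~\ref{thm:near}, each configuration has at most $\exp(36\Gamma+\floor{96\eta\Gamma}\lambda+3q)$ such sets.
Multiplying by the number of pairs $(\nu,\hat g)$ gives \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lots}]
We sample kernels, in the way that \cite{sfbl} samples voters.
Let $a_t=\sqrt{\mu_t}\norm{w_t}$ and $a=\sum_ta_t$.
Feasibility gives $a>0$, and Cauchy-Schwarz gives $a\le\sqrt\Gamma$.
Draw $t_1,\ldots,t_s$ independently with probabilities $a_t/a$, and put
\[
u=\frac a{\sqrt s}\Big(\frac{w_{t_j}}{\norm{w_{t_j}}}\Big)_{j\in[s]},\qquad
\hat z_i=\frac1{\sqrt s}(z_{t_j,i})_{j\in[s]} .
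\]
Then $\norm u^2\le\Gamma$ and $\norm{\hat z_i}\le1$.
The score $\ip{u}{\hat z_i}$ is an average of $s$ independent variables in $[-\sqrt\Gamma,\sqrt\Gamma]$ with mean $\ip{w}{z_i^\mu}$.

Call $i$ exceptional if $i\notin D$ and its score is below $\frac34$, or if $i\in D$ and its score is above $\frac14$.
By Hoeffding's inequality, each $i$ is exceptional with probability at most $e^{-s/(32\Gamma)}\le e^{-2\lambda}$.
Fix an outcome with at most $Ne^{-2\lambda}=qe^{-\lambda}$ exceptional indices, and sort the $t_j$.

Apply Lemma~\ref{lem:cover} to the $\hat z_i$ with $\theta=\frac15$, and let $\hat u$ approximate $u$.
Then $D$ differs from $\{i:\ip{\hat u}{\hat z_i}<\frac12\}$ only at exceptional indices.
There are at most $\binom{m+s}s$ sorted sequences, and for each at most $e^{25\Gamma\lambda+3q}$ choices of $\hat u$.
By \eqref{eq:subsets}, the symmetric difference has at most $\exp(q\lambda e^{-\lambda}+q)\le e^{2q}$ possibilities.
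Multiplying these counts gives \eqref{eq:lots}.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:main})}
\label{app:lower}

Throughout, $\eps\le e^{-12}$, $\delta\le\frac12$, and $\Gamma\ge\Gamma_0=325\cdot2^{16}$.
All labels in our examples are $+1$.
This is only a convenience: multiplying a point's features by its label produces any other labeling with the same labeled kernel matrices.

\subsection{The Terms That Do Not Depend on the Number of Kernels}

We use the classical example of \cite{ehkv}.
Let all kernels be equal, and let them map points $x_0,\ldots,x_d$ to orthonormal vectors, where $d+1\le\Gamma$.
Give each of $x_1,\ldots,x_d$ mass $4\eps/d$, and give $x_0$ the rest.
This is a $\Gamma$-instance.
All weight vectors give the same SVM, and it vanishes on every unseen point.

Take $d=\floor\Gamma-1$ and $n\le d/(32\eps)$.
By Markov's inequality, with probability at least $\frac34$ the sample contains at most half of $x_1,\ldots,x_d$.
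The error is then at least $2\eps$.

Next take $d=1$ and $n<\ln(1/\delta)/(8\eps)$.
Then $x_1$ is unseen with probability $(1-4\eps)^n\ge e^{-8\eps n}>\delta$.
Together these examples give, in all three settings,
\begin{equation}\label{eq:base}
n(\cM)=\Omega\big((\Gamma+\ln(1/\delta))/\eps\big).
\end{equation}

\subsection{Two Tools}

We use Spencer's theorem in its rounding form \cite{spencer,lsv}.
It states that there is a universal $c_S$ such that, for every $A\in[-1,1]^{d\times p}$ and $a\in[-1,1]^p$, some $a'\in\{-1,1\}^p$ has $\norm{A(a-a')}_\infty\le c_S\sqrt d$.
Part (a) of the next lemma is a standard fact of the type introduced by Kashin \cite{kashin}.

\begin{lemma}\label{lem:mix}
There is a universal integer $c_0$ such that, for every $d\ge1$ and $p=c_0d$, some $A\in\{-1,1\}^{d\times p}$ has the following properties for all $v\in[-1,1]^d$.
\begin{itemize}
\item[(a)] Some $a\in[-1,1]^p$ satisfies $\frac{4\sqrt d}pAa=v$.
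\item[(b)] Some $a\in\{-1,1\}^p$ satisfies $\norm{\frac{4\sqrt d}pAa-v}_\infty\le2^{-9}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $c_0\ge\max\{64,2^{11}c_S\}$, and let the columns $A_1,\ldots,A_p$ be independent uniform sign vectors.
For a unit vector $u$, the variable $\ip{A_1}{u}$ has second moment $1$ and fourth moment at most $3$.
H\"older's inequality gives $\E|\ip{A_1}u|\ge1/\sqrt3$.
By symmetrization and contraction,
\[
\E\sup_{\norm u=1}\Big(\E|\ip{A_1}u|-\frac1p\norm{A^\intercal u}_1\Big)
\le\frac2p\,\E\Big\|\sum_j\sigma_jA_j\Big\|\le2\sqrt{\frac dp}\le\frac14 .
\]
So some $A$ has $\frac1p\norm{A^\intercal u}_1\ge\frac14$ for every unit $u$.
The left side is the support function of the convex set $\frac1pA[-1,1]^p$.
That set therefore contains the Euclidean ball of radius $\frac14$, and in particular $v/(4\sqrt d)$.
This proves (a).
Rounding by Spencer's theorem adds an error of at most $4c_S/c_0\le2^{-9}$, which proves (b).
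\end{proof}

\begin{lemma}\label{lem:code}
For integers $\omega\ge2$ and $\ell\ge1$, let $M=\omega^\ell$ and $\tau=\omega^{-8}$.
There are vectors $\gamma_1,\ldots,\gamma_M\in[-1,1]^{2\ell}$ with $\norm{\gamma_j}^2=\ell$ and $\ip{\gamma_j}{\gamma_{j'}}\le(1-4\tau)\ell$ for $j\ne j'$.
\end{lemma}

\begin{proof}
Let $Q=\omega^4$.
A Hamming ball of radius $\ell/2$ in $[Q]^\ell$ has at most $2^\ell Q^{\ell/2}$ points.
The greedy Gilbert-Varshamov construction thus gives at least $(\omega^2/2)^\ell\ge M$ words at pairwise distance more than $\ell/2$.
Replace each letter $a$ by the pair $(\cos\frac{2\pi a}Q,\sin\frac{2\pi a}Q)$.
Distinct words then have inner product at most $\frac\ell2(1+\cos\frac{2\pi}Q)=\ell(1-\sin^2\frac\pi Q)\le\ell(1-4/Q^2)$.
\end{proof}

\subsection{The Construction}

\begin{lemma}\label{lem:hard}
Let $b,d,\ell\ge1$ and $\omega\ge2$ be integers with
\begin{equation}\label{eq:params}
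325\,d\,\omega^{16}\le\Gamma,\qquad 2c_0d\ell\,2^b\le m,\qquad 64\le\omega^\ell\le\frac1{32\eps}.
\end{equation}
There is a $\Gamma$-instance such that, whenever $1\le n\le bd\ell\ln(\omega)/(16\eps)$, the following holds with probability at least $\frac58$.
Some $\mu$ that minimizes $B_\mu$ over $\Mwt$ has $\err(f_\mu)\ge2\eps$.
If $\omega=2$, this $\mu$ can be taken in $\Msub$.
\end{lemma}

\begin{proof}
Take $p,A$ from Lemma~\ref{lem:mix} and $M,\tau,\gamma_j$ from Lemma~\ref{lem:code}.

\emph{The distribution.}
The domain consists of an anchor $x_0$ and the points $(\beta,i,j)\in[b]\times[d]\times[M]$.
The $M$ points with the same $(\beta,i)$ form a group.
Each point other than the anchor has mass $\zeta=4\eps/(bd)$.
These masses add up to $4\eps M\le\frac18$, and the anchor has the rest.

\emph{The kernels.}
Index the kernels by $t=(s,r,\sigma)\in[p]\times[2\ell]\times\{-1,1\}^b$.
By \eqref{eq:params} there are at most $m$ indices, and we repeat kernels to reach exactly $m$.
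Define
\[
G_t(\beta,i,j)=8\sqrt d\,\sigma_\beta A_{is}\gamma_j(r),\qquad
h_t(\beta,i,j)=\frac{1-2\tau-G_t(\beta,i,j)}\tau,\qquad h_t(x_0)=1,
\]
and let $\phi_t(x)=(\frac12,h_t(x))$.
The vector $(2,0)$ is feasible for every base kernel, so we may take $B=2$.
Since $|h_t|\le9\sqrt d/\tau$, we may take $R^2=\frac14+81d\omega^{16}$.
Then $B^2R^2\le325d\omega^{16}\le\Gamma$, so this is a $\Gamma$-instance.

\emph{Unseen points.}
A given point other than the anchor is unseen with probability $(1-\zeta)^n\ge e^{-2\zeta n}\ge M^{-1/2}$.
So the number of unseen points in a group has mean at least $\sqrt M\ge8$.
Its variance is at most its mean, because $(1-2\zeta)^n\le(1-\zeta)^{2n}$ makes the covariances nonpositive.
By Chebyshev's inequality, a group has no unseen point with probability at most $\frac18$.
By Markov's inequality, this happens to more than half of the groups with probability at most $\frac14$.
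The anchor is unseen with probability at most $\frac18$.

Hence, with probability at least $\frac58$, the anchor is in the sample and at least half of the groups contain an unseen point.
Assume this event.
In each such group, mark one unseen point $(\beta,i,j(\beta,i))$.
The marked points have total mass at least $2\eps$.

\emph{The weights.}
For each $\beta$ and $r$, define $v_{\beta,r}\in[-1,1]^d$ by $v_{\beta,r}(i)=\gamma_{j(\beta,i)}(r)$ if group $(\beta,i)$ has a marked point, and $v_{\beta,r}(i)=0$ otherwise.
Let $a_{\beta,r}$ be the vector that Lemma~\ref{lem:mix} provides for $v_{\beta,r}$, using part (b) if $\omega=2$ and part (a) otherwise.
Set
\[
\mu_{(s,r,\sigma)}=\frac1{2\ell p}\prod_{\beta=1}^b\frac{1+\sigma_\beta\,a_{\beta,r}(s)}2 ,
\]
and give the repeated kernels weight zero.
This is a probability vector.
If $\omega=2$, exactly one $\sigma$ has nonzero weight for each $(s,r)$, so $\mu\in\Msub$.

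Since $\sum_\sigma\mu_{(s,r,\sigma)}\sigma_\beta=a_{\beta,r}(s)/(2\ell p)$, we have
\[
\sum_t\mu_tG_t(\beta,i,j)=\frac1\ell\sum_{r=1}^{2\ell}\gamma_j(r)\,\frac{4\sqrt d}p(Aa_{\beta,r})_i .
\]
This is within $\tau$ of $\frac1\ell\sum_r\gamma_j(r)v_{\beta,r}(i)$.
Indeed, the difference is zero under part (a), and at most $2\cdot2^{-9}=\tau$ under part (b).
By Lemma~\ref{lem:code}, $\frac1\ell\sum_r\gamma_j(r)v_{\beta,r}(i)$ equals $1$ at marked points and is at most $1-4\tau$ at unmarked ones.
Therefore $h_\mu=\sum_t\mu_th_t$ satisfies $h_\mu\le-1$ at the marked points and $h_\mu\ge1$ everywhere else.

\emph{The SVM.}
For every weight vector in the simplex, the anchor's feature vector has squared norm $\frac54$.
The anchor's constraint alone therefore forces the SVM to have squared norm at least $\frac45$.
For our $\mu$, the vector $w=\frac45\phi_\mu(x_0)$ has squared norm exactly $\frac45$, and
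\[
\ip{w}{\phi_\mu(x)}=\frac{1+4h_\mu(x)}5 .
\]
This is at least $1$ at every unmarked point, and so on the whole sample.
Thus $w$ is the SVM solution for $k_\mu$, and $\mu$ minimizes $B_\mu$.
At the marked points $f_\mu\le-\frac35$, so $\err(f_\mu)\ge2\eps$.
\end{proof}

\subsection{Choosing the Parameters}

Lemma~\ref{lem:hard} gives a lower bound of $\Omega(bd\ell\ln(\omega)/\eps)$ on the sample complexity.
In view of \eqref{eq:base}, it remains to show in each case that either $\Psi=O(\Gamma)$, or some parameters satisfy \eqref{eq:params} and $bd\ell\ln\omega=\Omega(\Psi)$.

\emph{Kernel subsets.}
Let $m'=\min\{m,\Gamma L\}$, so that $\Psi=m'\ln(em/m')\le m$.
Let $\bar m=\floor{m/(4c_0)}$.
If $\bar m<6$, then $\Psi=O(1)$.
Otherwise take $\omega=2$ and
\[
\ell=\min\{\floor L,\bar m\},\qquad
d=\min\{\floor{\Gamma/\Gamma_0},\floor{\bar m/\ell}\},\qquad
b=1+\Big\lfloor\log_2\frac{\bar m}{d\ell}\Big\rfloor .
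\]
These are positive integers, and the first two conditions of \eqref{eq:params} hold by construction.
The third holds because $\ell\ge6$, and $2^L\le e^L/32$ for $L\ge12$.

We have $d\ell\le m'$ and
\[
d\ell\ge\min\{\floor{\Gamma/\Gamma_0}\floor L,\ \bar m/2\}=\Omega(m').
\]
Also $b\ge\max\{1,\log_2(m/(8c_0m'))\}=\Omega(\ln(em/m'))$.
Hence $bd\ell=\Omega(\Psi)$.

\emph{Weighted sums.}
The lower bound for subsets also applies to $\Mwt$, which settles the case $m\ge\Gamma L$.
Suppose $m\le\Gamma L$.
Put $L'=\min\{L,m\}$ and $\rho=\Gamma L'/m\ge1$, so that $\Psi=m\ln(e\rho)$.
Let $\rho_0$ be a sufficiently large universal constant.

If $\rho\le\rho_0$, then $\Psi=O(m)$ and the bound for subsets suffices.
If $L'\le\sqrt\rho$, then $\Gamma/m\ge\sqrt\rho$, and so $\Psi\le2m\sqrt\rho\le2\Gamma$.

In the remaining case, $\rho>\rho_0$ and $L'>\sqrt\rho$.
Take
\[
b=1,\qquad \omega=\floor{\rho^{1/32}},\qquad \ell=\Big\lfloor\frac{L'}{\ln\rho}\Big\rfloor,\qquad d=\Big\lfloor\frac m{4c_0\ell}\Big\rfloor .
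\]
For $\rho_0$ large we have $\omega\ge2$ and $\ell\ge6$.
We also have $d\ge1$, because $m/\ell\ge\ln\rho$.

We check the three conditions of \eqref{eq:params}.
Since $\ell\ge L'/(2\ln\rho)$, we get $d\le\Gamma\ln(\rho)/\rho$.
Thus $325d\omega^{16}\le325\Gamma\ln(\rho)/\sqrt\rho\le\Gamma$.
The second condition holds by the choice of $d$.
The third holds because $64\le\omega^\ell\le e^{L/32}\le e^L/32$.

Finally, $d\ell\ge m/(8c_0)$ and $\ln\omega=\Omega(\ln(e\rho))$.
So $bd\ell\ln\omega=\Omega(\Psi)$, which completes the proof of Theorem~\ref{thm:main}.
\qed

\end{document}
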